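# A Short Proof That Gradient Descent Weakly Depends on Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach, Yehudai, Shalev-Shwartz and Shamir (2021) bound the progress of gradient descent on targets that 3-layer networks cannot weakly approximate. We give a short proof of their bound. It uses the hardness assumption once, on a step function determined by the target, and needs neither approximation rates for networks nor a recursion on squared distances. The printed theorem omits a condition on saturation of the hinge loss, which its proof uses implicitly, and we show that it is false without one. We prove an inequality with an explicit saturation term under the original assumptions alone. When saturation is rare, it gives the original bound with the same constant, and improves the dependence on the hardness parameter from $1/\alpha$ to $1/\alpha^2$.

## 1 Introduction

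Depth separation theorems exhibit functions that have small deep networks but no small shallow ones. They do not say whether training can find the deep network. Malach and Shalev-Shwartz (2019) conjectured that gradient methods succeed only when a shallow network already approximates the target.

The main theorem of Malach et al. (2021, Section 3) is a quantitative form of this conjecture. Suppose that no 3-layer network of width $2d\alpha^d$ has hinge loss below $1-1/\alpha$ on $[0,1]^d$. The theorem asserts that, from a Lipschitz initialization, $T+1$ gradient steps lower the loss by $O(T^2/\alpha)$.

The original proof first develops a quantitative $L^1$ approximation theorem for Lipschitz functions, with estimates near the boundaries of grid cells. It then builds an approximating network for each gradient coordinate at each iterate. Finally, it solves a nonlinear recursion for the squared distance from the initialization.

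Our proof applies the assumption to the target instead of the gradients. The classifier that takes a majority vote in each grid cell is a limit of 3-layer networks. If it fails, the labels nearly cancel inside the cells. By the triangle inequality, the loss is then nearly flat around the initialization.

This paper contains three results:

1. **A short proof.** We derive the bound from the triangle inequality, bounded convergence and the mean value theorem. Without saturation, the argument gives the sharper rate $O(T/\alpha^2)$.
2. **A necessary correction.** The hinge loss has zero derivative at examples with margin above $1$. The original gradient estimate ignores this, and the statement as printed has a counterexample. Our bound accounts for these examples.
3. **Constant width.** For the qualitative conclusion, hardness against networks of width $2d$ suffices.

### 1.1 Related Works

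**Approximation and learnability.** The only earlier proof of the theorem known to us is that of Malach et al. (2021, Appendix B). We borrow its grid and, in a simpler form, its network for a box. We also follow its plan of showing that small gradients confine the iterates. Their second result, on statistical queries and kernels, is closely related to a characterization of Bshouty and Feldman (2002) and is not treated here.

**Small gradients.** The closest precedent for our viewpoint is Malach and Shalev-Shwartz (2019). For Cantor distributions, they bound the initial gradient using the balance of labels on short intervals. Other obstructions to gradient methods appear in Shalev-Shwartz et al. (2017) and, for noisy gradient descent on Boolean inputs, in Abbe et al. (2022).

**Partition arguments.** Majority voting in cells is the classical histogram rule (Devroye et al., 1996). Bounding the integral of a Lipschitz function by the cell imbalances plus the cell diameter is standard in the study of empirical measures (Dudley, 1969; Weed and Bach, 2019). Our examples use the oscillating target and the piece-counting method of Telgarsky (2016).

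## 2 Definitions and Notations

Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to $\mathbf x$ uniform on $[0,1]^d$. Norms are Euclidean, functions are measurable, and $\sigma(z)=\max\{z,0\}$. A 3-layer network of width $m$ has two hidden ReLU layers of at most $m$ units each, followed by an affine output. A sequence is *negligible* if it decays faster than every inverse polynomial.

For a target $f$, the hinge loss of a predictor $h$ is
$$\mathcal L(h)=\mathbb E\,\sigma(1-fh).$$
Let $g_\theta$ be a model that is differentiable in $\theta\in\mathbb R^p$, and let $\nabla$ denote the gradient in $\theta$. Gradient descent on $\mathcal L(g_\theta)$ with learning rate $\eta>0$ is
$$\theta_{s+1}=\theta_s+\eta\,\mathbb E\left[w_s f\,\nabla g_{\theta_s}\right],\qquad w_s=\mathbf 1\{fg_{\theta_s}<1\}.\tag{1}$$
Where $fg_{\theta_s}=1$, any other value of $w_s$ in $[0,1]$ may be used without affecting the proofs.

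**Definition 1** (Malach et al., 2021). The point $\theta_0$ is an **$L$-standard initialization** with radius $\rho$ if the following hold on the ball $B=\{\theta:\|\theta-\theta_0\|\le\rho\}$:

- For each $\mathbf x$, the map $\theta\mapsto g_\theta(\mathbf x)$ is $L$-Lipschitz.
- For each $\theta$, the coordinates of $\nabla g_\theta(\mathbf x)$ are $L$-Lipschitz in $\mathbf x$ and bounded by $L$.

In particular, for $\theta\in B$ the vector $\nabla g_\theta(\mathbf x)$ has norm at most $L$ and is $L\sqrt p$-Lipschitz in $\mathbf x$.

**Definition 2.** The **saturation** of a run of gradient descent is
$$\mu=\sup_{s:\ \theta_s\in B}\ \mathbb P\left[fg_{\theta_s}\ge1\right].$$

## 3 Hardness for Shallow Networks Makes the Loss Flat

The standing assumptions of the following theorem are those of Malach et al. (2021), and its second part is their inequality.

**Theorem 3.** *Let $\alpha:\mathbb N\to\mathbb N$ be super-polynomial, and let $f_n:[0,1]^d\to[-C,C]$. Suppose that every 3-layer network of width at most $2d\,\alpha(n)^d$ has loss at least $1-1/\alpha(n)$ on $f_n$. Run gradient descent on a model with $p(n)$ parameters, from an $L$-standard initialization with radius $\rho\ge1/n$. Write $\alpha=\alpha(n)$ and $p=p(n)$, and set*
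$$\varepsilon=LC\left(\mu+\frac{2\sqrt{dp}}{\alpha}\right).$$

*(a) For every $t\in\mathbb N$ with $\eta t\varepsilon\le\rho$,*
$$\mathcal L(g_{\theta_0})-\mathcal L(g_{\theta_t})\le\eta t\varepsilon^2 .$$

*(b) For every $T\ge1$,*
$$\mathcal L(g_{\theta_0})-\mathcal L(g_{\theta_{T+1}})\le\Delta:=\frac{21L^2C^2\max\{1,\eta^2\}\sqrt d\,p}{\alpha}\,T^2,$$
*provided that*
$$\mu\le\frac1\alpha\qquad\text{and}\qquad\alpha\ge2\sqrt d\,n^2\bigl(1+\min\{\Delta,\mathcal L(g_{\theta_0})\}\bigr).\tag{2}$$

Appendix A contains the proof, which runs as follows. Since majority voting fails, the total imbalance of the target over cells of side $1/\alpha$ is at most $C/\alpha$. The model's gradient is almost constant on each cell, so the loss has slope at most $\varepsilon$. In $t$ steps the parameters travel at most $\eta t\varepsilon$, and the loss falls by at most $\varepsilon$ times this distance.

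**Remark 4.** The conditions in (2) do not appear in the printed theorem, but both have counterparts in its proof. Section 4 shows that neither can be dropped.

1. The original gradient estimate omits the factor $w_s$ in (1), which amounts to taking $\mu=0$. We do have $\mu=0$ whenever $C(\sup_{\mathbf x}|g_{\theta_0}(\mathbf x)|+L\rho)<1$. An example is a zero initial output with $\rho=1/n$ and $n>LC$.
2. The second condition holds for all large $n$ if either $\Delta$ or the initial loss is polynomially bounded. The original proof also takes $n$ large, and treats only those $T$ for which $\Delta\le LC$.

Part (a) gives the failure of weak learning. A small change to the proof, also in Appendix A, lets us assume hardness only at constant width.

**Corollary 5.** *Fix $d$ and $C$, and in Theorem 3 assume the loss lower bound only for 3-layer networks of width $2d$. If $L,p,\eta,t$ are polynomially bounded in $n$ and $\mu$ is negligible, then the decrease in loss after $t$ steps is at most negligible.*

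Saturation is negligible for the Xavier initialization considered by Malach et al. (2021, Appendix A), provided that the activation vanishes at zero. We prove this in Appendix B.

**Proposition 6.** *Consider a bias-free network of depth $n$ and width $m\ge n^2$, with a $1$-Lipschitz activation vanishing at $0$ and independent $\mathcal N(0,1/m)$ weights. Let $|f|\le C$, $n\ge2LC$ and $\delta_n=(4eC^2d/n)^{n/2}$. With probability at least $1-\delta_n$, if the initialization is $L$-standard with radius $1/n$, then $\mu\le\delta_n$.*

## 4 Saturation Lets Gradient Descent Learn a Hard Target

We now show why the printed statement needs a correction. Take $d=C=1$, and let
$$f_n(x)=(-1)^{\lfloor2^nx\rfloor},\qquad\alpha(n)=\max\{1,\lfloor2^{n/3}/3\rfloor\}.$$
Let $f_n^+$ be obtained from $f_n$ by changing one of its negative intervals to $+1$, so that $\mathbb E f_n^+=2^{1-n}$.

**Lemma 7.** *Both $f_n$ and $f_n^+$ satisfy the hardness assumption of Theorem 3.*

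The proof counts linear pieces and is given in Appendix C.

### The saturation condition

Take the target $f_n$ and the model
$$g_\theta=\theta+\sigma(1-\theta)^2f_n,\qquad\theta_0=3.$$
On $[1,5]$ we have $g_\theta=\theta$, so the initialization is $1$-standard with radius $2$. The loss there is $(1+\theta)/2$, and $\mu=1/2$.

With $\eta=3$ the iterates are $3,\ 3/2,\ 0$, and $g_0=f_n$. The loss therefore falls from $2$ to $0$ in two steps. The printed bound for $T=1$ is $189/\alpha(n)$, which tends to zero. Thus even the qualitative conclusion fails without a condition on saturation.

With $\eta=1$, two steps lower the loss by $1/2$. Theorem 3(a) gives $2(1/2+2/\alpha)^2$, so it is asymptotically tight on this example.

### The size condition

Take the target $f_N^+$ and put $\delta=2^{1-N}$. For $n\ge2$ and $K\ge0$, choose a smooth $\psi$ equal to $-K$ on $[-1/n,1/n]$ and to $3$ on $[2/n,\infty)$. Let
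$$g_\theta=\theta+\psi(\theta)f_N^+,\qquad\theta_0=0.$$
This initialization is $1$-standard with radius $1/n$, and $\mu=0$. If $2/n\le\eta\delta\le1$, then $\theta_1=\eta\delta$, and the loss falls from $1+K$ to $0$ and stays there.

This rules out $T=0$, where $\Delta=0$. For $T=1$ and $\eta\ge1$ we have $\Delta=21\eta^2/\alpha(N)$, and the bound can fail in two ways:

- Fix $N$ with $\alpha(N)>21$, and take $K=0$, $\eta=1$ and $n=2^N$. This instance, with $\alpha=\alpha(N)$, can be the $n$-th term of an admissible sequence. So the bound need not hold for every $n$.
- Take $n=N$, $\eta=1/\delta$ and $K>\Delta$. So large $n$ does not suffice when both $\Delta$ and the initial loss are unrestricted.

## 5 Discussion and Future Work

The proof uses shallow networks only to certify that the labels cancel on small cells. Any comparison class that certifies this gives the same conclusion.

Two limitations remain. The grid has exponentially many cells in $d$, so Corollary 5 concerns fixed dimension. Also, Definition 1 requires Lipschitz gradients, which ReLU models generally lack. It would be useful to know when those gradients vary little enough on most cells for the argument to apply.

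## Appendix A. Proof of Theorem 3

Fix $n$ and write $f=f_n$. Divide $[0,1]^d$ into $\alpha^d$ cubes $Q=\prod_i[a_i^Q,b_i^Q]$ of side $1/\alpha$, with centers $\mathbf x_Q$.

**The labels cancel on cells.** Let $s_Q\in\{\pm1\}$ be the sign of $\int_Qf$. For each $k\in\mathbb N$, the function
$$h_k(\mathbf x)=\frac1C\sum_Qs_Q\,\sigma\Bigl(1-k\sum_{i=1}^d\bigl(\sigma(a_i^Q-x_i)+\sigma(x_i-b_i^Q)\bigr)\Bigr)$$
is a 3-layer network of width $2d\alpha^d$. The inner sum is zero on $Q$ and positive outside it. Hence $h_k$ converges boundedly, almost everywhere, to the function $h$ that equals $s_Q/C$ on each $Q$. Since $|fh|\le1$,
$$1-\frac1\alpha\le\lim_{k\to\infty}\mathcal L(h_k)=1-\mathbb E[fh]=1-\frac1C\sum_Q\Bigl|\int_Qf\Bigr|.$$
That is,
$$\sum_Q\Bigl|\int_Qf\Bigr|\le\frac C\alpha.\tag{3}$$

**The slope is small.** Let $\theta\in B$ and $G=\nabla g_\theta$, and let $\theta_s$ be any iterate in $B$. Then
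$$\mathbb E[w_sfG]=\sum_QG(\mathbf x_Q)\int_Qf\;+\;\sum_Q\int_Qf\,\bigl(G-G(\mathbf x_Q)\bigr)\;-\;\mathbb E[(1-w_s)fG].$$
We bound the three terms using, respectively, (3), the inequality $\|\mathbf x-\mathbf x_Q\|\le\sqrt d/\alpha$ on $Q$, and Definition 2. This gives
$$\bigl\|\mathbb E[w_sf\,\nabla g_\theta]\bigr\|\le\frac{LC}\alpha+\frac{LC\sqrt{dp}}\alpha+LC\mu\le\varepsilon.\tag{4}$$

**Part (a).** By (1) and (4), every step taken from inside $B$ has length at most $\eta\varepsilon$. Since $\eta t\varepsilon\le\rho$, the first $t$ steps stay in $B$, and $\|\theta_t-\theta_0\|\le\eta t\varepsilon$.

Let $\Phi(\theta)=\mathbb E[w_0(1-fg_\theta)]$. Then $\Phi(\theta)\le\mathcal L(g_\theta)$, with equality at $\theta_0$. Since $g_\theta$ is Lipschitz in $\theta$, we may differentiate under the expectation along segments in $B$. By (4) and the mean value theorem, $\Phi$ is $\varepsilon$-Lipschitz on $B$. Therefore
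$$\mathcal L(g_{\theta_0})-\mathcal L(g_{\theta_t})\le\Phi(\theta_0)-\Phi(\theta_t)\le\eta t\varepsilon^2.$$

**Part (b).** The loss is nonnegative, so we may assume $\Delta<\mathcal L(g_{\theta_0})$. Put $t=T+1\le2T$. The first condition in (2) gives $\varepsilon\le3LC\sqrt{dp}/\alpha$. Together with the second, it yields
$$\max\{\eta t\varepsilon^2,\ (\eta t\varepsilon)^2\}\le\frac{36L^2C^2\max\{1,\eta^2\}\,dp\,T^2}{\alpha^2}\le\frac{2\sqrt d\,\Delta}{\alpha}\le\frac{\Delta}{n^2(1+\Delta)}.$$
Thus $\eta t\varepsilon\le1/n\le\rho$ and $\eta t\varepsilon^2\le\Delta$, and part (a) completes the proof. ∎

**Proof of Corollary 5.** Use cubes of side $1/\beta$, where $\beta=\lfloor\alpha^{1/(d+1)}\rfloor$. A single summand of $h_k$ has width $2d$, and its loss tends to $1-|\int_Qf|/C$. Hence $|\int_Qf|\le C/\alpha$ for every $Q$, and
$$\sum_Q\Bigl|\int_Qf\Bigr|\le\frac{C\beta^d}\alpha\le\frac C\beta.$$
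This is (3) with $\beta$ in place of $\alpha$, so part (a) holds with the same replacement. Since $\beta$ is super-polynomial, $\varepsilon$ is negligible. Thus $\eta t\varepsilon\le1/n$ for large $n$, and $\eta t\varepsilon^2$ is negligible. ∎

## Appendix B. Proof of Proposition 6

Fix $\mathbf x$, so that $\|\mathbf x\|^2\le d$. Given the input $\mathbf z$ of a hidden layer, the squared norm of its pre-activation is distributed as $\|\mathbf z\|^2\chi_m^2/m$. The activation does not increase norms. Each hidden layer therefore multiplies the $2n$-th moment of the norm by at most
$$\mathbb E\,(\chi_m^2/m)^n=\prod_{j=0}^{n-1}\Bigl(1+\frac{2j}m\Bigr)\le e^{n^2/m}\le e.$$
The output layer multiplies it by $(2n-1)!!/m^n\le(n/m)^n\le n^{-n}$. Hence $\mathbb E_{\theta_0}\,g_{\theta_0}(\mathbf x)^{2n}\le(ed/n)^n$.

Let $\nu=\mathbb P_{\mathbf x}[\,|g_{\theta_0}|\ge1/(2C)\,]$. Markov's inequality and Fubini's theorem give $\mathbb E_{\theta_0}\nu\le\delta_n^2$. By Markov's inequality again, $\nu\le\delta_n$ with probability at least $1-\delta_n$.

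If the initialization is $L$-standard with radius $1/n$ and $\theta\in B$, then $fg_\theta\ge1$ forces $|g_{\theta_0}|\ge1/C-L/n\ge1/(2C)$. So $\mu\le\nu$. ∎

## Appendix C. Proof of Lemma 7

The claim is trivial when $\alpha=1$, so assume $27\alpha^3\le2^n$. Let $h$ be a 3-layer network of width $m=2\alpha$ on $[0,1]$. Its first layer divides the domain into at most $m+1$ intervals. Its second layer divides each of these into at most $m+1$ intervals. So $h$ has at most $(m+1)^2\le9\alpha^2$ affine pieces.

Let $\tilde h$ be $h$ clipped to $[-1,1]$. It is continuous, and monotone on each piece, so $\int_0^1|\tilde h'|\le18\alpha^2$. The function $F(x)=\int_0^xf_n$ vanishes at both endpoints and satisfies $|F|\le2^{-n}$. Integration by parts gives
$$\mathbb E[f_n\tilde h]=-\int_0^1F\tilde h'\le18\alpha^2\,2^{-n}.$$
Replacing $f_n$ by $f_n^+$ adds at most $2\cdot2^{-n}$. Finally, $\sigma(1-yh)\ge1-y\tilde h$ for $y=\pm1$. For either target we conclude that
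$$\mathcal L(h)\ge1-20\alpha^2\,2^{-n}\ge1-\frac1\alpha.\qquad∎$$
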